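# First eigenvalue in sparse random sign matrices: optimal accuracy of the cavity threshold under degree fluctuation and correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a sparse symmetric matrix whose nonzero entries are independent unbiased signs, the cavity method estimates the first (largest) eigenvalue by the threshold below which the cavity fields cannot all be positive. We determine the order of its worst-case error for uniformly random networks with prescribed degrees, or with prescribed degrees and degree correlations. Let $c$ be the maximum degree, so that the eigenvalue is of order $\sqrt c$. We construct a degree-correlated ensemble in which the threshold is too small by at least $(1-o(1))\sqrt{(\ln c)/2}$ on average as $c\to\infty$. No estimate that depends only on the distribution of covering trees avoids an error of this order. Conversely, the mean absolute error of the threshold is $O(\sqrt{\ln c})$ in every such ensemble, uniformly in the matrix size $N$. On an arbitrary fixed network, the mean first eigenvalue lies between the threshold minus an absolute constant and the threshold plus $2\sqrt{\ln N}$, and the coefficient 2 is optimal.

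## 1. Introduction

Sparse random matrices describe hopping in disordered media, dynamics on networks and noise in spectral algorithms. In many of these problems the relevant quantity is the first eigenvalue. Unlike the bulk spectrum, it can be controlled by a few exceptional nodes.

Kabashima and Takahashi [1] studied this eigenvalue for randomly signed networks with two degrees. When the signs are unbiased, their estimates rest on one criterion: the quadratic cavity fields must remain positive. The criterion produces their band edge, single-defect and aggregated-defect solutions. They proposed degree-correlated models and refined approximations as subjects for further study. The cavity analysis was later developed for general bounded degree distributions [2].

Rigorous results are of three kinds. First, for fixed degrees, the tree prediction holds up to $o(1)$ for random lifts [3] and for random signings of suitable regular graphs [4]. Second, for Erdős–Rényi networks of growing mean degree, the spectral edge is known up to a factor $1+o(1)$ [5, 6]. Third, there are inequalities valid for every network with $N$ nodes and maximum degree $c$. Those of [7, 8] have the leading term $2\sqrt c$, which can be twice the true value when degrees fluctuate. The free probability bounds [9–11], which cover far more general matrices, have the correct leading term and are the closest earlier results. For sign matrices, however, their errors are at least $c^{1/4}$ times a power of $\ln N$. To our knowledge, the true size of the error has not been determined.

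We therefore ask how accurate the positivity criterion is under arbitrary degree fluctuation and correlation, and whether a refinement could do better. We show that the worst-case error is of order $\sqrt{\ln c}$, however large $N$ is, and that no estimate based only on covering trees improves this order. The signs are unbiased throughout.

Section 2 defines the model and states the results, and section 3 develops the tools. Section 4 proves the lower bounds on the error by means of two solvable examples. Section 5 gives the matching upper bound, and section 6 is a summary.

Several ingredients come from earlier work. Counting walks by last-exit trees is the BEST theorem [12], which Lass [13] used to compute the moments of the Gaussian unitary ensemble. For that ensemble, the analogue of our inequality (7) is due to Haagerup and Thorbjørnsen [14]. Formulas combining last-exit trees, local times and Bessel functions appear in [15]. The switching method follows McKay [16], and the clique example is that of Seginer [17]; see also [18].

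## 2. Model definition

Let $G$ be a simple network on nodes $i=1,\dots,N$ with degrees $k_i\le c$, where $c\ge2$. Let $\partial i$ be the set of neighbors of $i$. Each link carries an independent uniform sign $J_{ij}=J_{ji}=\pm1$, and all other entries of $J$ vanish. We denote the first eigenvalue of $J$ by $\Lambda$. The average over signs is $\mathbb E_J$, and the average over signs and networks is $\mathbb E$.

The cavity equations of [1] for the quadratic fields are
$$A_{i\to j}=\lambda-\sum_{k\in\partial i\setminus j}\frac1{A_{k\to i}},\qquad A_i=\lambda-\sum_{k\in\partial i}\frac1{A_{k\to i}}.\tag{1}$$
The *cavity threshold* $\rho=\rho(G)$ is the infimum of those $\lambda$ for which (1) has a solution with all $A_{i\to j}>0$ and all $A_i\ge0$.

An *ensemble* is the uniform distribution on the simple networks that satisfy one of the following prescriptions, assumed feasible.

- **(E1)** The degree of every node is given.
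- **(E2)** The degrees are given, together with the number of links between degrees $k$ and $k'$ for all $k,k'$.
- **(E3)** The degrees are given, together with the multiset of degrees of the neighbors of every node.

The bimodal model of [1], sampled uniformly, is of type (E1). We call (E2) and (E3) *degree-correlated*. In these two cases, the *class* of a pair of nodes is the unordered pair of their degrees. In (E1) all pairs form one class. In every case the number of links in each class is nonrandom, and at most $c^2$ classes contain links.

The *covering tree* $\mathcal T_i$ is the rooted tree of non-backtracking walks starting at $i$. A *tree-based estimate* is any real function of the empirical distribution of the isomorphism types of $\mathcal T_1,\dots,\mathcal T_N$. The threshold $\rho$ is an example, by Lemma 1 below. So is any function of the degree distribution and the degree–degree distribution. Such an estimate is not given $N$ separately.

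Our objective is to prove the following three statements.

**Theorem 1 (lower bound).** *For every large $c$ there are degree-correlated ensembles $\mathcal E$ and $\mathcal E'$, with degrees at most $c$ and arbitrarily many nodes, that have the following properties as $c\to\infty$.*

*(a) In $\mathcal E$, which is of type (E2), $\mathbb E(\Lambda-\rho)\ge(1-o(1))\sqrt{(\ln c)/2}$.*

*(b) Every tree-based estimate of $\Lambda$ has mean absolute error at least $(1-o(1))\sqrt{(\ln c)/8}$ in $\mathcal E$ or in $\mathcal E'$.*

**Theorem 2 (matching upper bound).** *There is an absolute constant $C$ with the following properties.*

*(a) In every ensemble, $\mathbb E|\Lambda-\rho|\le C\sqrt{\ln c}$.*

*(b) If $0<\delta\le1$ and every class has either no links or at least $8c^{2+\delta}$ links, then $\mathbb E|\Lambda-\rho|\le C/\delta$.*

**Theorem 3 (fixed networks).** *For every simple network,*
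$$\rho-51\le\mathbb E_J\Lambda\le\rho+2\sqrt{\ln N}.$$
*The coefficient 2 cannot be reduced.*

## 3. Analytical bases: covering trees and last-exit trees

### 3.1. Covering trees

We need some standard properties of $\rho$, whose proofs are recalled in Appendix A. Let $\rho_g$ be the largest adjacency eigenvalue among the trees $\mathcal T_i$ truncated at depth $g$.

**Lemma 1.**

*(a) The threshold $\rho$ is the largest norm of the adjacency operators of the trees $\mathcal T_i$.*

*(b) Deleting links does not increase $\rho$. Adding a set of node-disjoint links increases it by at most 1.*

*(c) With the maximum taken over probability vectors $\pi$ on the nodes,*
$$\rho\le\max_\pi\,2\sum_i\sqrt{\pi_is_i}\le2\sqrt c,\qquad s_i=\sum_{j\in\partial i}\pi_j.\tag{2}$$

*(d) For every $g\ge0$, $\rho\cos\frac{\pi}{g+2}\le\rho_g\le\rho$.*

The maximum in (2) is the free norm that serves as the leading term in [9].

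### 3.2. Last-exit trees

Fix a node $o$ and a number $\beta>0$. Call a walk *even* if it traverses every link an even number of times. Averaging over the signs gives
$$\mathbb E_J(e^{\beta J})_{oo}=\sum_\omega\frac{\beta^{|\omega|}}{|\omega|!},\tag{3}$$
where $\omega$ runs over the even closed walks from $o$ in $G$, and $|\omega|$ is the length.

For each visited node $i\ne o$, let $\hat\imath$ be the node to which $\omega$ moves when it leaves $i$ for the last time. The links $i\hat\imath$ form a tree rooted at $o$ that spans the visited nodes. This is the *last-exit tree*. The other links used by $\omega$ are its *chords*, and $\kappa(\omega)$ is the number of distinct chords.

For a tree $T$ rooted at $o$ and for $\epsilon\ge0$, set
$$W_T(\epsilon)=\sum_\omega\epsilon^{\kappa(\omega)}\frac{\beta^{|\omega|}}{|\omega|!},$$
where $\omega$ now runs over the even closed walks in the *complete* network whose last-exit tree is $T$. Thus $W_T$ does not depend on $G$.

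The walks counted by $W_T(0)$ use exactly the links of $T$. If $T\subset G$, they lift injectively to closed walks in $\mathcal T_o$. Lemma 1(a) therefore gives
$$\sum_{T\subset G}W_T(0)\le e^{\beta\rho(G)}.\tag{4}$$

The basic observation is that the total effect of the chords is bounded independently of the size of $T$.

**Lemma 2.** *For every $T$ and every $\epsilon\ge0$,*
$$W_T(1)\le e^{\beta^2}W_T(0),\qquad W_T(\epsilon)\le\exp(\epsilon e^\beta)\,W_T(0).$$

*Proof.* We may assume that the node set $S$ of $T$ has at least two elements. Let $n_{ij}$ count the steps from $i$ to $j$. This array is balanced, meaning that $n_i:=\sum_jn_{ij}=\sum_jn_{ji}$, and it satisfies $n_{i\hat\imath}\ge1$. Put $n'_{i\hat\imath}=n_{i\hat\imath}-1$ for $i\ne o$, and $n'_{ij}=n_{ij}$ for all other ordered pairs.

A walk is determined by the ordered lists of its exits from each node. Conversely, by the BEST theorem [12], given such an array on $S$, every choice of lists that ends with $\hat\imath$ at each $i\ne o$ yields a closed walk exhausting all the lists. The number of walks with array $n$ and last-exit tree $T$ is therefore
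$$\frac{n_o!\prod_{i\ne o}(n_i-1)!}{\prod_{i,j}n'_{ij}!}.$$

Introduce variables $\tau_i>0$, $i\in S$, with $\sum_i\tau_i=\beta$. Write $d\tau=\prod_{i\ne o}d\tau_i$ and $x_{ij}=\sqrt{\tau_i\tau_j}$. With $p=\sum_in_i$, the Dirichlet integral and the balance condition give
$$\frac{\beta^p}{p!}\,n_o!\prod_{i\ne o}(n_i-1)!=\int\frac{d\tau}{\prod_{i\ne o}\tau_i}\prod_i\tau_i^{n_i}=\int\frac{d\tau}{\prod_{i\ne o}\tau_i}\prod_{i<j}x_{ij}^{n_{ij}+n_{ji}}.$$
Consequently,
$$W_T(\epsilon)=\int\frac{d\tau}{\prod_{i\ne o}\tau_i}\sum_n\epsilon^{\kappa}\prod_{i<j}\frac{x_{ij}^{n_{ij}+n_{ji}}}{n'_{ij}!\,n'_{ji}!},\tag{5}$$
where the sum is over the arrays above for which every $n_{ij}+n_{ji}$ is even.

Fix the entries of $n$ on all pairs outside $T$. Summing the balance condition over $i$ and its descendants determines the net flow $d=n_{i\hat\imath}-n_{\hat\imath i}$ on each tree link, and $d$ is even. With $x=x_{i\hat\imath}$, the remaining sum on this link is
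$$\sum_{\substack{a\ge1,\ b\ge0\\a-b=d}}\frac{x^{a+b}}{(a-1)!\,b!}=xI_{|d-1|}(2x)\le xI_1(2x).\tag{6}$$
Here $I_\nu$ is the modified Bessel function, which decreases in $\nu\ge0$ at a fixed positive argument [19].

The right-hand side of (6) is the value at $d=0$, which is the flow when there are no chords. After using (6), we can sum freely over the entries outside $T$. Each such pair contributes $1+\epsilon(\cosh2x_{ij}-1)$. Hence
$$W_T(\epsilon)\le W_T(0)\,\sup_\tau\prod_{i<j}\bigl(1+\epsilon(\cosh2x_{ij}-1)\bigr).$$

We have $\sum_{i<j}(2x_{ij})^2\le2\beta^2$, so the first claim follows from $\cosh y\le e^{y^2/2}$. Moreover, $2x_{ij}\le\beta$, and $(\cosh y-1)/y^2$ increases for $y>0$. Thus
$$\sum_{i<j}(\cosh2x_{ij}-1)\le2(\cosh\beta-1)\le e^\beta,$$
which gives the second claim. ∎

Combining (3), (4) and Lemma 2, we obtain, for every network and every node,
$$\mathbb E_J(e^{\beta J})_{oo}\le e^{\beta\rho+\beta^2}.\tag{7}$$
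Since $e^{\beta\Lambda}\le\operatorname{Tr}e^{\beta J}$, Jensen's inequality yields $\mathbb E_J\Lambda\le\rho+\beta+(\ln N)/\beta$. Optimizing over $\beta$ proves the upper bound of Theorem 3. The lower bound is proved by a separate argument in Appendix B. Appendix C extends (7) to Gaussian entries with arbitrary variances.

## 4. Two solvable examples

Both examples use the classical moderate deviation estimate for a sum $S$ of $b$ independent uniform signs:
$$\mathbb P(S\ge x\sqrt b)=e^{-(1+o(1))x^2/2}\qquad(x\to\infty,\ x=o(\sqrt b)).\tag{8}$$

### 4.1. Clique model

Let $G$ consist of $\lceil\exp(n^{4/3})\rceil$ disjoint complete networks on $n$ nodes, and let $n\to\infty$. Then $\ln N\sim n^{4/3}$, and (2) gives $\rho\le2\sqrt n=o(\sqrt{\ln N})$.

The constant vector on a clique has Rayleigh quotient $2S/n$, where $S$ is the sum of its $\binom n2$ signs. By (8) and independence, some clique has $S\ge(1-o(1))n\sqrt{\ln N}$ with probability tending to one. Since $\Lambda\ge0$, it follows that
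$$\mathbb E_J\Lambda-\rho\ge(2-o(1))\sqrt{\ln N}.$$
This proves the optimality statement in Theorem 3.

This network is highly atypical among those with its degrees. For Theorem 1, the degree constraints themselves must force many independent fluctuations.

### 4.2. Twin-defect model

Let $c\ge9$. For each integer $\ell$ with $2\le\ell\le c/3$, build one component as follows. Take two *centers* and $c-\ell$ *middle nodes*. Join both centers to every middle node, and attach $\ell$ leaves to each middle node. Finally, add a disjoint 3-regular network of any admissible size, which serves only to make $N$ as large as desired.

Let $\mathcal E$ be the ensemble (E2) with the degrees and class sizes of this network. The center degrees $c-\ell$ and the middle degrees $\ell+2$ are all distinct, and all exceed 3. A center of degree $c-\ell$ can be linked only to nodes of degree $\ell+2$, of which there are exactly $c-\ell$. It is therefore linked to all of them. The remaining links of the middle nodes must end at leaves. Hence every member of $\mathcal E$ consists of the components just described and a 3-regular part.

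Each defect component is bipartite, with the middle nodes on one side. On these nodes, $J^2$ equals $\ell I+B^{\rm T}B$, where $B$ is the $2\times(c-\ell)$ sign matrix of the links to the centers. The eigenvalues of $BB^{\rm T}$ are $c-\ell\pm S_\ell$, where $S_\ell$ is the inner product of the two rows. The 3-regular part has norm at most $3\le\sqrt c$. Thus, exactly,
$$\Lambda=\Bigl(c+\max_\ell|S_\ell|\Bigr)^{1/2}.\tag{9}$$
The leaves give the components different degrees, which prevents them from mixing, while keeping the same baseline $c$ in (9).

The $S_\ell$ are independent sums of $c-\ell$ uniform signs. Fix a small $\eta>0$. By (8), each $S_\ell$ with $\ell\le\eta c$ exceeds $(1-\eta)\sqrt{2(c-\ell)\ln c}$ with probability $c^{-(1-\eta)^2+o(1)}$. At least one does so with probability tending to one. Since $\Lambda\ge\sqrt c$ always and $\eta$ is arbitrary,
$$\mathbb E\Lambda\ge\sqrt c+(1-o(1))\sqrt{(\ln c)/2}.\tag{10}$$

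The same computation applies to the covering tree of a defect component. There $BB^{\rm T}$ is $(c-\ell)I$ plus the adjacency operator of the $(c-\ell)$-regular tree, whose norm is $2\sqrt{c-\ell-1}$. By Lemma 1(a),
$$\rho^2=c+2\sqrt{c-3},\qquad\text{so that}\quad\rho\le\sqrt c+1.\tag{11}$$
Equations (10) and (11) prove Theorem 1(a).

For part (b), take $8c^3$ disjoint copies of a member of $\mathcal E$, and let $\mathcal E'$ be the ensemble (E3) determined by this network. In every member of $\mathcal E'$:

- a center of degree $c-\ell$ has only neighbors of degree $\ell+2$;
- a node of degree $\ell+2$ has two such centers and $\ell$ leaves as neighbors;
- nodes of degree 3 are linked only to each other.

All members of $\mathcal E$ and $\mathcal E'$ therefore have the same empirical distribution of covering trees. A tree-based estimate takes a single value on all of them, and (11) holds in both ensembles.

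Every class of $\mathcal E'$ that contains links has at least $8c^3$ of them. Theorem 2(b), proved in the next section, gives $\mathbb E\Lambda\le\sqrt c+1+C$ in $\mathcal E'$. Together with (10), this shows that the two means differ by at least $(1-o(1))\sqrt{(\ln c)/2}$. Any single value is at least half this distance from one of them, which proves Theorem 1(b). ∎

## 5. Upper bound for the general case

We must remove the dependence on $N$ from the bound of section 3.2. Chords belonging to large classes are improbable, which permits a larger $\beta$. Small classes touch few nodes, which permits a smaller trace.

### 5.1. Removal of chords by switching

**Lemma 3.** *Let $m\ge8c^2$ and $\beta=\frac12\ln(m/c^2)$. Fix a collection of classes, each having at least $m$ links, and let $J'$ retain only the entries of $J$ in these classes. For every node $o$ and every pair of nodes $f$,*
$$\mathbb E\bigl[\mathbf 1\{f\in G\}\,e^{-\beta\rho(G)}(e^{\beta J'})_{oo}\bigr]\le5e^\beta\,\mathbb P(f\in G).$$

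*Proof.* For a set $F$ of pairs, write $w(F)=\mathbb E[\mathbf 1\{F\subset G\}e^{-\beta\rho(G)}]$. Put $\epsilon=2c^2e^\beta/m=2e^{-\beta}<1$. We first show that, if $|F|\le m/4$ and $uv\notin F$ belongs to a retained class, then
$$w(F\cup\{uv\})\le\epsilon\,w(F).\tag{12}$$

Given $G\supset F\cup\{uv\}$, choose a link $xy\notin F$ in the class of $uv$ with neither endpoint in $\partial u\cup\partial v$. This set of nodes contains $u$ and $v$ and has at most $2c$ elements. There are therefore at least $m-m/4-2c^2\ge m/2$ choices. In the correlated cases, name the endpoints so that $k_x=k_u$ and $k_y=k_v$.

Replace $uv,xy$ by $uy,xv$. The resulting network $G'$ is simple, contains $F$, and satisfies the same prescription as $G$. By Lemma 1(b),
$$e^{-\beta\rho(G)}\le e^\beta e^{-\beta\rho(G')}.$$
Each $G'$ arises in at most $c^2$ ways, because $y$ and $x$ are neighbors of $u$ and $v$ in $G'$. Double counting gives (12).

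Now expand $\mathbb E_J(e^{\beta J'})_{oo}$ as in (3). An even walk $\omega$ of length at most $m/2$ uses at most $m/4$ distinct links. Let $T$ be its last-exit tree. Applying (12) successively to all its chords other than $f$ gives
$$w(\{f\}\cup\{\text{links of }\omega\})\le\epsilon^{\kappa(\omega)-1}\,w(\{f\}\cup T).$$
Since $\epsilon e^\beta=2$, Lemma 2 and (4) bound the contribution of these walks by
$$\frac1\epsilon\sum_TW_T(\epsilon)\,w(\{f\}\cup T)\le\frac{e^2}{\epsilon}\,\mathbb E\Bigl[\mathbf 1\{f\in G\}e^{-\beta\rho}\sum_{T\subset G}W_T(0)\Bigr]\le4e^\beta\,\mathbb P(f\in G).$$

Longer walks contribute at most $\mathbb P(f\in G)$ times
$$\sum_{p>m/2}\frac{(\beta c)^p}{p!}\le e^{e\beta c-m/2}\le e^{\sqrt m-m/2}\le1,$$
where we used $e\beta\le e^\beta=\sqrt m/c$. Adding the two contributions proves the lemma. ∎

### 5.2. Addition of classes in order of size

Order the classes that contain links by their numbers of links, $m_1\ge\dots\ge m_q$, where $q\le c^2$. Let $J_r$ retain the first $r$ classes, and let $\Lambda_r$ be its first eigenvalue. Thus $\Lambda_0=0$ and $\Lambda_q=\Lambda$.

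Let $U_r$ be the set of endpoints of the links of class $r$. For numbers $\beta_r>0$ to be chosen, put
$$Y_r=e^{-\beta_r\rho(G)}\sum_{o\in U_r}(e^{\beta_rJ_r})_{oo}.$$

Suppose that $\Lambda>\rho+1+t$, where $t>0$. After the last index at which $\Lambda_r\le\rho+t$, the sequence rises by more than 1 in at most $c^2$ steps. Hence some $r$ satisfies
$$\Lambda_r>\rho+t,\qquad\Lambda_r-\Lambda_{r-1}\ge c^{-2}.$$
A unit first eigenvector $V$ of $J_r$ then obeys
$$c^{-2}\le V^{\rm T}(J_r-J_{r-1})V\le c\sum_{o\in U_r}V_o^2.$$
Since $(e^{\beta_rJ_r})_{oo}\ge e^{\beta_r\Lambda_r}V_o^2$, we get $Y_r\ge c^{-3}e^{\beta_rt}$. Markov's inequality yields
$$\mathbb P(\Lambda>\rho+1+t)\le c^3\sum_re^{-\beta_rt}\,\mathbb EY_r.\tag{13}$$
We choose $\beta_r$ according to the size of the class.

- **$m_r\ge8c^{2+\delta}$.** Take $\beta_r=\frac12\ln(m_r/c^2)\ge\max\{1,\frac\delta2\ln c\}$. Every class retained in $J_r$ has at least $m_r$ links, so Lemma 3 applies. Summing it over the pairs $f$ of class $r$ and their two endpoints $o$ gives
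$$\mathbb EY_r\le10m_re^{\beta_r}=10c^2e^{3\beta_r}.$$
For $t=3+14/\delta+s$ with $s\ge0$, each of these classes contributes at most $10c^5\cdot c^{-7}e^{-s}$ to (13). Together they contribute at most $10e^{-s}$.

- **$m_r<8c^{2+\delta}$.** Take $\beta_r=t/2$. Inequality (7), Lemma 1(b) and $|U_r|\le2m_r$ give $\mathbb EY_r\le16c^3e^{t^2/4}$. Together these classes contribute at most $16c^8e^{-t^2/4}$.

Taking $\delta=1$, we find that every ensemble satisfies
$$\mathbb P(\Lambda>\rho+1+t)\le10e^{17-t}+16c^8e^{-t^2/4}\qquad(t\ge17).$$
Integration gives $\mathbb E(\Lambda-\rho)_+=O(\sqrt{\ln c})$. Under the hypothesis of Theorem 2(b), only the first case occurs, and $\mathbb E(\Lambda-\rho)_+\le14+14/\delta$.

Finally, the lower bound in Theorem 3 gives
$$\mathbb E|\Lambda-\rho|=2\,\mathbb E(\Lambda-\rho)_+-\mathbb E(\Lambda-\rho)\le2\,\mathbb E(\Lambda-\rho)_++51.$$
This proves both parts of Theorem 2. ∎

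### 5.3. Comparison with the aggregated defect approximation

The aggregated defect approximation of [1] attributes $\Lambda$ to the most favorable neighborhood of radius $g$ and finds a correction of order $g^{-2}$. Our results give a rigorous counterpart, in which the ideal aggregate is replaced by the neighborhoods present in the sample. Lemma 1(c,d) and Theorem 2 show that, in every ensemble,
$$\mathbb E|\Lambda-\rho_g|\le\frac{\pi^2\sqrt c}{(g+2)^2}+C\sqrt{\ln c}.$$
For the bimodal model with larger degree $c_2$ and mean degree $\bar c$, the last term can be replaced by $C/\delta$ whenever $N\bar c\ge16c_2^{2+\delta}$.

A radius of order $c^{1/4}$ therefore suffices for all $N$. By Theorem 1(b), looking further into the covering trees cannot improve the worst-case order of the error.

## 6. Summary

For unbiased signs, the positivity threshold of the cavity equations predicts the first eigenvalue with mean error $O(\sqrt{\ln c})$ in all ensembles (E1)–(E3). The twin-defect model shows that this order is optimal, both for the threshold and for every other tree-based estimate. On fixed networks the worst-case excess is instead $(2+o(1))\sqrt{\ln N}$.

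These results describe how the error depends on the degree. They do not resolve the corrections that vanish as $N\to\infty$ at fixed $c$, and they do not cover the ferromagnetic solutions produced by biased signs. We also leave open whether the error is bounded for all degree sequences in (E1) without the hypothesis of Theorem 2(b).

## Appendix A. A proof of Lemma 1

Let $Q(f)=2\sum f_xf_{x'}$ be the adjacency form of a covering tree, where the sum is over parents $x$ and their children $x'$. Its supremum over finitely supported unit vectors is the norm of the tree.

(a) Suppose that $\lambda$ exceeds all these norms. Define $1/A_i$ as the root entry of the resolvent of $\mathcal T_i$ at $\lambda$. Define $1/A_{i\to j}$ in the same way after removing the branch through $j$. These numbers are positive and satisfy (1) by the Schur complement formula.

Conversely, take a solution of (1) with the required signs. If the walks $x$ and $x'$ end at $i$ and $k$, use
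$$2f_xf_{x'}\le A_{k\to i}f_{x'}^2+f_x^2/A_{k\to i}.$$
Summing and applying (1) gives $Q(f)\le\lambda\|f\|^2$.

(b) The covering trees of a subnetwork are subtrees of the original ones. The lifts of node-disjoint links are node-disjoint, so their adjacency operator has norm at most 1. Removing them leaves a disjoint union of covering trees of the network without these links.

(c) For a unit vector $f$, let $\pi_j$ be the sum of $f_x^2$ over the walks $x$ ending at $j$. Take positive numbers $y_j$ and use $2f_xf_{x'}\le f_{x'}^2/y_j+y_jf_x^2$ when $x'$ ends at $j$. This gives $Q(f)\le\sum_j(\pi_j/y_j+s_jy_j)$. The infimum over the $y_j$ is $2\sum_j\sqrt{\pi_js_j}$. The last inequality in (2) follows from $\sum_js_j\le c$ and the Cauchy–Schwarz inequality.

(d) Let $\phi(k)$ be proportional to $\sin\frac{\pi(k+1)}{g+2}$ for $0\le k\le g$ and zero otherwise, with $\sum_k\phi(k)^2=1$. For $r\in\mathbb Z$, put $f^{(r)}_x=\phi(\operatorname{depth}(x)-r)f_x$. Then
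$$\sum_r\|f^{(r)}\|^2=\|f\|^2,\qquad\sum_rQ(f^{(r)})=Q(f)\cos\frac\pi{g+2}.$$
Each $f^{(r)}$ is supported on mutually nonadjacent subtrees of height at most $g$, so $Q(f^{(r)})\le\rho_g\|f^{(r)}\|^2$. This proves the lower bound. The upper bound follows from (a). ∎

## Appendix B. A proof of $\mathbb E_J\Lambda\ge\rho-51$

We evaluate the resolvent at the random point $z=\Lambda+1$. Put $R=(z-J)^{-1}$ and $g_i=R_{ii}$. Since $0\prec R\preceq I$, we have $0<g_i\le1$ and $\sum_jR_{ij}^2\le g_i$.

Let $R^{(i)}(y)$ be the resolvent of $J$ with node $i$ removed. For $j\ne i$, write
$$\psi_{ij}(y)=\sum_{k\in\partial i}R^{(i)}_{jk}(y)J_{ki}=J_{ij}R^{(i)}_{jj}(y)+\chi_{ij}(y).$$
The function $\chi_{ij}$ defined by this identity does not involve $J_{ij}$. The Schur complement formulas read
$$\frac1{g_i}=z-\sum_{j\in\partial i}J_{ij}\psi_{ij}(z),\qquad\psi_{ij}(z)=\frac{R_{ij}}{g_i},\qquad R^{(i)}_{jj}(z)=g_j-\frac{R_{ij}^2}{g_i}.$$
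They imply
$$\frac1{g_i}+\sum_{j\in\partial i}g_j\le\Lambda+2-\sum_{j\in\partial i}J_{ij}\chi_{ij}(z).\tag{B.1}$$

Let $\pi$ attain the maximum in (2); it does not depend on the signs. Put $d_i=\sqrt{\pi_i/g_i}-\sqrt{s_ig_i}$ and $D=\sum_id_i^2$. The $\pi$-average of the left-hand side of (B.1) is $2\sum_i\sqrt{\pi_is_i}+D$. Hence
$$\rho+\mathbb E_JD\le\mathbb E_J\Lambda+2+\Xi,\qquad\Xi=\sum_i\sum_{j\in\partial i}\pi_i\bigl|\mathbb E_J[J_{ij}\chi_{ij}(z)]\bigr|.\tag{B.2}$$
We show that $\mathbb E_JD$ absorbs $\Xi$ up to a constant.

Let $z_{ij}$ be the value of $z$ after the sign of link $ij$ is reversed, and let $h_{ij}=\sup_{y\ge z}|\chi_{ij}'(y)|$. The reversal preserves the distribution, exchanges $z$ and $z_{ij}$, and fixes the function $\chi_{ij}$. Therefore
$$\bigl|\mathbb E_J[J_{ij}\chi_{ij}(z)]\bigr|\le\tfrac12\mathbb E_J|\chi_{ij}(z)-\chi_{ij}(z_{ij})|\le\mathbb E_J[(z_{ij}-z)_+h_{ij}].\tag{B.3}$$

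As in the usual variance bound for the first eigenvalue [20], testing with a unit first eigenvector $V$ gives $z-z_{ij}\le4|V_iV_j|$. Using the symmetry again,
$$\sum_i\sum_{j\in\partial i}\mathbb E_J(z_{ij}-z)_+^2=\sum_i\sum_{j\in\partial i}\mathbb E_J(z-z_{ij})_+^2\le16.\tag{B.4}$$

We next bound $h_{ij}$. For $y\ge z$, interlacing gives $0\prec R^{(i)}(y)\preceq(y-z+1)^{-1}I$. Thus the derivative of $R^{(i)}_{jj}(y)$ has absolute value at most $R^{(i)}_{jj}(z)\le g_j$. The vector $\psi_i=(\psi_{ij})_j$ satisfies
$$\|\psi_i(y)\|\le\|\psi_i(z)\|\le g_i^{-1/2},\qquad\psi_i''(y)=2R^{(i)}(y)^2\psi_i(y).$$
Since $\psi_i'$ vanishes at infinity, Minkowski's inequality gives
$$\Bigl(\sum_j\sup_{y\ge z}|\psi_{ij}'(y)|^2\Bigr)^{1/2}\le\int_z^\infty\|\psi_i''(y)\|\,dy\le2g_i^{-1/2}.$$
It follows that $\sum_{j\in\partial i}h_{ij}^2\le8/g_i+2\sum_{j\in\partial i}g_j^2$.

Because $\pi_i+s_i\le1$, we have $\pi_i/g_i\le2\sqrt{\pi_is_i}+d_i^2\le1+D$. Also $\sqrt{s_j}\,g_j=\sqrt{\pi_j}-d_j\sqrt{g_j}$, so $\sum_js_jg_j^2\le2+2D$. Consequently,
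$$\sum_i\pi_i^2\sum_{j\in\partial i}h_{ij}^2\le8\sum_i\pi_i\frac{\pi_i}{g_i}+2\sum_js_jg_j^2\le12(1+D).\tag{B.5}$$

By (B.3)–(B.5) and the Cauchy–Schwarz inequality,
$$\Xi\le4\sqrt{12(1+\mathbb E_JD)}\le49+\mathbb E_JD.$$
Substitution into (B.2) gives $\rho\le\mathbb E_J\Lambda+51$. ∎

## Appendix C. Gaussian entries

Let $X$ be real symmetric with zero diagonal and independent centered Gaussian entries of variances $v_{ij}\le\sigma_*^2$ above the diagonal. As in [9], let $X_{\rm free}$ be obtained by replacing these entries with free semicircular variables of the same variances. Then
$$\mathbb E\lambda_{\max}(X)\le\|X_{\rm free}\|+2\sigma_*\sqrt{\ln N}.\tag{C.1}$$
For comparison, the error term in [9] is of order $(\sigma\sigma_*)^{1/2}(\ln N)^{3/4}$, where $\sigma^2=\max_i\sum_jv_{ij}$.

To prove (C.1), take $\epsilon=1$ in (5) and insert the factor $\mathbb EX_{ij}^{n_{ij}+n_{ji}}$ for each pair. Summing over $T$ gives $\mathbb E(e^{\beta X})_{oo}$. Consider a pair with entry $\xi$, variance $v$ and $x=x_{ij}$. If it lies outside $T$, it contributes $\mathbb E\cosh(2x\xi)=e^{2vx^2}$. If it lies in $T$, the identity $\sinh y=2\sum_{\nu\ge1\text{ odd}}I_\nu(y)$ bounds its contribution by
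$$x\,\mathbb E[\xi I_{|d-1|}(2x\xi)]\le\tfrac x2\,\mathbb E[\xi\sinh(2x\xi)]=vx^2e^{2vx^2}.$$

The product of all the exponential factors is at most $e^{\sigma_*^2\beta^2}$. The remaining factors $vx^2$ give exactly the weight of the walks that traverse each link of $T$ once in each direction and use no other link. These walks are distinct terms in the noncrossing pairing expansion of the $(o,o)$ moments of $X_{\rm free}$, all of whose terms are nonnegative. Thus
$$\mathbb E(e^{\beta X})_{oo}\le\exp\bigl(\beta\|X_{\rm free}\|+\sigma_*^2\beta^2\bigr),$$
and (C.1) follows as in section 3.2. ∎

## References

[1] Kabashima Y and Takahashi H 2012 First eigenvalue/eigenvector in sparse random symmetric matrices: influences of degree fluctuation, arXiv:1204.5534

[2] Susca V A R, Vivo P and Kühn R 2019 Top eigenpair statistics for weighted sparse graphs, arXiv:1903.09852

[3] Bordenave C and Collins B 2019 Eigenvalues of random lifts and polynomials of random permutation matrices *Ann. Math.* **190** 811

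[4] Mohanty S, O'Donnell R and Paredes P 2020 Explicit near-Ramanujan graphs of every degree *Proc. 52nd ACM STOC*

[5] Alt J, Ducatez R and Knowles A 2021 Extremal eigenvalues of critical Erdős–Rényi graphs *Ann. Probab.* **49** 1347

[6] Tikhomirov K and Youssef P 2019 Outliers in spectrum of sparse Wigner matrices, arXiv:1904.07985

[7] Bandeira A S and van Handel R 2016 Sharp nonasymptotic bounds on the norm of random matrices with independent entries *Ann. Probab.* **44** 2479

[8] Brailovskaya T and van Handel R 2024 Extremal random matrices with independent entries and matrix superconcentration inequalities, arXiv:2401.06284

[9] Bandeira A S, Boedihardjo M T and van Handel R 2023 Matrix concentration inequalities and free probability *Invent. Math.* **234** 419

[10] Brailovskaya T and van Handel R 2022 Universality and sharp matrix concentration inequalities, arXiv:2201.05142

[11] Bandeira A S, Cipolloni G, Schröder D and van Handel R 2024 Matrix concentration inequalities and free probability II, arXiv:2406.11453

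[12] van Aardenne-Ehrenfest T and de Bruijn N G 1951 Circuits and trees in oriented linear graphs *Simon Stevin* **28** 203

[13] Lass B 2001 Démonstration combinatoire de la formule de Harer–Zagier *C. R. Acad. Sci. Paris I* **333** 155

[14] Haagerup U and Thorbjørnsen S 2003 Random matrices with complex Gaussian entries *Expo. Math.* **21** 293

[15] Huang R, Kious D, Sidoravicius V and Tarrès P 2018 Explicit formula for the density of local times of Markov jump processes *Electron. Commun. Probab.* **23**

[16] McKay B D 1981 Subgraphs of random graphs with specified degrees *Congr. Numer.* **33** 213

[17] Seginer Y 2000 The expected norm of random matrices *Combin. Probab. Comput.* **9** 149

[18] Altschuler D J, Oliveira Santos P, Tikhomirov K and Youssef P 2024 On spectral outliers of inhomogeneous symmetric random matrices, arXiv:2401.07852

[19] *NIST Digital Library of Mathematical Functions*, §10.37

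[20] Boucheron S, Lugosi G and Massart P 2013 *Concentration Inequalities* (Oxford: Oxford University Press), chapter 3
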